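\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bL}{\mathbf{L}}

\title{SignSGD with Jury Decoding:\\ Harnessing Every Black-Box Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SignSGD trains a model on $M$ workers with one bit per coordinate. Park and Lee observed that a server can benefit from workers who flip their bits if it learns to flip them back. Their analysis covers independent flips and assumes that this learning succeeds. We prove that the principle extends to every attack by a fixed minority that cannot see the honest bits of the current round. The attackers may collude, adapt and know the true gradient. With no data, no trusted worker and no extra queries, our server competes with the best decoder in hindsight from any finite class $\Phi$, including decoders tailored to the attack. For $H$ honest workers and $n$ bits with independent honest noise, the worst-case regret is $\sqrt{n\ln|\Phi|}+n2^{-H}$ up to factors polynomial in $M$ and $\ln n$, and both terms are necessary. A single attacker who sees the honest bits forces regret of order $n/\sqrt H$. The resulting algorithm converges with a constant batch size. Up to an explicit overhead, its convergence bound is that of the honest workers under every black-box attack, and that of all $M$ workers under every fixed invertible recoding of the attackers' bits.
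\end{abstract}

\section{Introduction}

Distributed stochastic gradient descent (SGD) spreads the computation of gradients over many workers, and communication is often its bottleneck. SignSGD with majority voting (signSGD-MV) reduces the traffic to one bit per coordinate in each direction \citep{bernstein18}. The vote also limits the influence of any one worker. It nevertheless degrades under attack, because a wrong vote cancels a correct one.

Most defenses try to remove adversarial messages. \citet{park24} proposed to decode them instead. They regard each worker as a binary symmetric channel carrying the sign of the gradient. Their signSGD with federated defense (signSGD-FD) estimates the cross-over probabilities and takes a weighted vote, in which a worker who inverts its bits gets a negative weight. They conclude that inversion by a minority costs nothing and that fair coin flips are the worst attack.

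Two things are missing from this argument. The accuracy of the estimated weights is a hypothesis, and the attackers are restricted to independent flips with a fixed probability. The underlying difficulty is that the server never learns a true sign. It can judge a decoder only by the messages that the decoder itself reads, and almost half of those may be written to mislead it. We ask whether such a server can do as well as one that is told who the attackers are and how best to decode them.

\subsection{Contribution}

We show that it can, up to an exponentially small loss that no server can avoid.

\begin{itemize}
\item We introduce signSGD with \emph{jury decoding} (signSGD-JD), which changes only the aggregation at the server. For any $L<M/2$ black-box attackers, it competes with every decoder in a given finite class (Theorem~\ref{thm:main}). The honest cross-over probability is unknown, may vary arbitrarily over coordinates and rounds, and may approach $1/2$.

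\item We prove matching lower bounds. With $H=M-L$ honest workers, the long-run regret per bit is $2^{-H}$ up to factors polynomial in $H$ (Theorem~\ref{thm:lower}). One eavesdropping attacker raises it to $\Omega(1/\sqrt H)$ (Theorem~\ref{thm:eaves}). It is zero when the honest cross-over probability is an unknown constant (Corollary~\ref{cor:bsc}). In that case the error exponents of \citet{park24} are attained without their hypothesis on the weights, and fair coins are the worst of \emph{all} black-box attacks.

\item We derive non-convex convergence bounds that adapt to the attack and need no growth of the batch size (Theorem~\ref{thm:conv}). A variant with a real-valued downlink runs in polynomial time. Its effective number of workers is $M-L$ under every black-box attack and $M-L+L(1-2\rho)^2$ under flips of unknown probability $\rho$ (Theorem~\ref{thm:poly}).
\end{itemize}

\subsection{Related Works}

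\noindent{\bf Robust sign aggregation:} \citet{bernstein19} analyze majority voting against attackers who blindly rescale their own gradients. \citet{mengoli25} allow omniscient attackers when the honest bits are accurate enough to outvote them. \citet{paz26} show that majority voting has the best worst-case robustness coefficient among deterministic binary rules, and obtain convergence for every minority with a growing batch size. The last two works allow a stronger adversary than ours, but do not try to recover information from it. Theorem~\ref{thm:eaves} shows that our benchmark is unattainable against that adversary.

\medskip\noindent{\bf History and reputation:} \citet{alistarh18} filter workers by comparing running sums with those of a majority, and our conviction rule follows this idea. \citet{jin20} study stochastic signs with non-negative reputation weights. ByGARS \citep{regatti20} uses negative weights and tolerates an adversarial majority. It needs clean data at the server, and its analysis concerns stationary multiplicative attacks. In crowdsourcing, \citet{kleindessner18} and \citet{ma20} estimate fixed worker accuracies in the presence of arbitrary adversaries. We know of no earlier label-free regret bound against general decoders under adaptive collusion.

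\medskip\noindent{\bf Learning without labels:} Selecting a rule by an observable estimate of its loss is the method of universal denoising \citep{weissman05}. For binomial observations, \citet{robbins56} noted that the Bayes rule needs one more moment than the data identify. \citet{chen26} study the binomial compound problem, and \citet{li26} show that the Bayes rule is identified up to an exponentially small regret. In those works all trials are trusted. We use polynomial approximation and moment matching in the manner of \citet{lepski99}, exponential weights \citep{littlestone94}, and the PAC-Bayesian change of measure \citep{catoni07}. Our main new step is Lemma~\ref{lem:transfer}, which certifies a loss estimate computed from workers who may all be adversarial.

\section{Preliminaries}

This section fixes the learning system, the attacks and the benchmark.

\subsection{SignSGD}

A server and $M$ workers minimize $f:\mathbb R^N\to\mathbb R$ over $T$ rounds. Write $\bg^t=\nabla f(\bx^t)$. In round $t$, worker $m$ sends a bit $Y^t_{m,n}\in\{\pm1\}$ for each coordinate $n$. Let $\bY_n^t\in\{\pm1\}^M$ collect these bits. The server broadcasts $\hat U_n^t\in\{\pm1\}$, and the model moves to $x_n^{t+1}=x_n^t-\delta\hat U_n^t$.

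An honest worker computes a stochastic gradient $\tilde\bg_m^t$ and sends one of
\begin{equation}\label{eq:enc}
\sign(\tilde g^t_{m,n})\quad\text{(plain sign)},\qquad
\sign(\tilde g^t_{m,n}+G\xi^t_{m,n})\quad\text{(dithered sign)},
\end{equation}
where the $\xi^t_{m,n}$ are independent and uniform on $[-1,1]$. If $\tilde\bg^t_m$ is unbiased and $\|\tilde\bg^t_m\|_\infty\le G$, the dithered sign has mean $g_n^t/G$ \citep{jin20}. We assume these two conditions whenever we use dithered signs.

\subsection{Adversarial Attacks}

An unknown set $\cH\subseteq[M]$ of $H=M-L$ honest workers is fixed before the server draws any random numbers. Throughout, $L<M/2$. Let $\cF_t$ contain everything that happened before round $t$, together with the attackers' messages in round $t$.

\begin{assumption}[Black-box attack]\label{ass:bb}
There are $\cF_t$-measurable numbers $\mu_n^t\in[-1,1]$ such that, given $\cF_t$, for each $n$ the bits $(Y^t_{m,n})_{m\in\cH}$ are independent with mean $\mu_n^t$.
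\end{assumption}

The attackers may thus know $f$, the means $\mu_n^t$, all past messages and the state of the server. They may not see the honest noise of the current round. Plain signs have a common mean when the honest stochastic gradients are identically distributed, whatever their law. Dithered signs have one even when batch sizes differ. The honest cross-over probability relative to $\sign(\mu_n^t)$ is $(1-|\mu_n^t|)/2$.

Different coordinates may be dependent. Let $\kappa\ge1$ be a number, known to the server, such that for all $\cF_t$-measurable functions $h_n:\{\pm1\}^M\to[-1,1]$ the sum $X=\sum_nh_n(\bY_n^t)$ satisfies
\begin{equation}\label{eq:kappa}
\E\big[e^{s(X-\E[X\mid\cF_t])}\mid\cF_t\big]\le e^{s^2\kappa N/2}\qquad(s\in\mathbb R).
\end{equation}
By Hoeffding's lemma, $\kappa=N$ is always valid, and $\kappa=1$ is valid for conditionally independent coordinates. If the honest message vectors are independent and sub-Gaussian with variance proxy $v$ in every direction, revealing them one at a time shows that $\kappa=\max\{1,Hv\}$ is valid.

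\subsection{Harnessing as Regret Minimization}

A \emph{decoder} $\phi$ specifies maps $\phi_n^t:\{\pm1\}^M\to[-1,1]$, which may depend on the server's observations before round $t$. A value in $(-1,1)$ stands for a random sign with that mean. In particular, a tied vote has value $0$. The \emph{score} of $\phi$ in round $t$ and the \emph{regret} against a finite class $\Phi$ are
\begin{equation}\label{eq:reg}
S^t(\phi)=\sum_{n=1}^N\mu_n^t\,\phi_n^t(\bY_n^t),\qquad
\Reg=\E\Big[\max_{\phi\in\Phi}\sum_{t=1}^TS^t(\phi)-\sum_{t,n}\mu_n^t\hat U_n^t\Big].
\end{equation}
The server never observes a score. When $|\mu_n^t|$ is constant, the regret is proportional to the excess number of decoding errors. For dithered signs, the score is proportional to the first-order decrease of $f$.

We use two classes repeatedly. The class $\Phi_{\sf vote}$ consists of the $3^M$ rules $\sign(\sum_m\alpha_my_m)$ with $\alpha\in\{-1,0,1\}^M$. The class $\Phi_{\sf all}$ consists of all $2^{2^M}$ Boolean functions of $y$. We identify a probability vector $w$ on $\Phi$ with the decoder $\phi_w=\sum_\phi w(\phi)\phi$. Allowing such mixtures does not change the maximum in \eqref{eq:reg}.

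\section{SignSGD with Jury Decoding}

The server appoints a jury of $r$ workers, where $1\le r\le H-1$. Any $r\le\lfloor M/2\rfloor$ can be used without knowing $L$. The jury's bits are used to grade the decoders, and all workers' bits are used to check the jurors. Every step is a computation at the server.

\subsection{Algorithm}

\noindent{\bf Grades:} Let $\E_\mu$ denote expectation over independent bits of mean $\mu$. Call a monic polynomial $q$ of degree $r+1$ \emph{admissible} if $q(\mu)=\E_\mu Q$ for some $Q:\{\pm1\}^{r+1}\to[-2,2]$. The monomial $\mu^{r+1}$ is admissible. For $r\ge2$ our default is
\begin{equation}\label{eq:cheb}
q(\mu)=2^{2-r}\mu^2\,\mathsf T_{r-1}(\mu),\qquad\text{so that}\qquad|q(\mu)|\le2^{2-r}\mu^2,
\end{equation}
where $\mathsf T_d$ is the Chebyshev polynomial. It is admissible by Lemma~\ref{lem:cheb}. The server may also choose $q=q_t$ from its observations before round $t$.

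Fix $\phi:\{\pm1\}^M\to[-1,1]$, a set $J$ of $r$ workers, and the bits outside $J$. One extra honest bit $y_0$ would give the unbiased score estimate $y_0\phi(y)$. We eliminate $y_0$ as follows. Put $c=2^{-r}\sum_{y_J}\phi(y)\prod_{m\in J}y_m$. Let $d_j$ be the average of $y_0\phi(y)-c\,Q(y_0,y_J)$ over the strings $(y_0,y_J)$ with exactly $j$ entries $+1$. If $y_J$ has $k$ entries $+1$, the \emph{grade} is
\begin{equation}\label{eq:grade}
(R_J\phi)(y)=\binom rk^{-1}\sum_{j=0}^k(-1)^{k-j}\binom{r+1}{j}d_j .
\end{equation}
It is bounded by $K=12\sqrt r$, and its bias is at most $|q(\mu)|$ when $J$ is honest (Lemma~\ref{lem:grade}).

\medskip\noindent{\bf Tests:} For a permutation $\pi$ of $[M]$, let $(\pi y)_m=y_{\pi^{-1}(m)}$ and $h^\pi(y)=h(\pi y)$. Then $(h^\pi)^\sigma=h^{\pi\sigma}$. A \emph{test for the pair $(a,k)$} of distinct workers is an operator
\begin{equation}\label{eq:test}
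D\phi=R_B(\phi^\pi)-\big(R_B(\phi^\pi)\big)^{(a\,k)},
\end{equation}
where $B$ is any set of $r$ workers and $\pi$ is any product of at most $r$ transpositions. If $a$ and $k$ are both honest, $D\phi$ has mean zero whatever $B$ contains. For a linear operator $A$, such as $R_J$ or $D$, write $A^t(\phi)=\sum_n(A\phi_n^t)(\bY_n^t)$.

\medskip\noindent{\bf Weights:} For an interval $I$ of rounds, set
\begin{equation}\label{eq:param}
\Lambda=\ln\big(8NT^3M^{4r+2}|\Phi|\big),\quad
\lambda=2\sqrt{\frac{r\Lambda}{\kappa NT}},\quad
\eta=\frac{\lambda}{10rK},\quad
\theta(I)=\frac\Lambda\lambda+\frac{\lambda\kappa N|I|}2 .
\end{equation}
A jury $J$ that starts in round $t_0$ takes $w^{t_0-1}$ uniform on $\Phi$ and computes
\begin{equation}\label{eq:update}
w^t=\arg\max_w\Big\{R_J^t(w)-c_t(w)-\tfrac1\eta\KL(w\,\|\,w^{t-1})\Big\}.
\end{equation}
The cost $c_t$ is zero except in Theorem~\ref{thm:poly}. With zero cost, $w^t(\phi)\propto w^{t-1}(\phi)e^{\eta R_J^t(\phi)}$. Note that $w^t$ already uses the messages of round $t$.

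\medskip\noindent{\bf Accusations:} Let $I=\{t_0,\dots,t\}$ and $\KL_I=\sum_{u\in I}\KL(w^u\|w^{u-1})$. Worker $k$ \emph{accuses} juror $a$ if some test $D$ for $(a,k)$ violates one of
\begin{equation}\label{eq:accuse}
\max_{\phi\in\Phi}\Big|\sum_{u\in I}D^u(\phi)\Big|\le2K\theta(I),\qquad
\Big|\sum_{u\in I}D^u(w^u)\Big|\le2K\Big(\theta(I)+\frac{\KL_I}\lambda\Big).
\end{equation}
Algorithm~\ref{alg} puts these steps together. If fewer than $r$ unconvicted workers remain, the server uses uniform weights from then on.

\begin{algorithm}[ht]
\caption{signSGD-JD (server)}\label{alg}
\begin{algorithmic}[1]
\STATE Order the workers uniformly at random, and set $t_0=1$.
\FOR{$t=1,\dots,T$}
\STATE Receive $\bY_1^t,\dots,\bY_N^t$.
\STATE Let $J$ be the first $r$ unconvicted workers, and compute $w^t$ by \eqref{eq:update}.
\IF{some juror has more than $M/2$ accusers}
\STATE Convict that juror, set $t_0=t$, reset the weights, and return to line 4.
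\ENDIF
\STATE For each $n$, broadcast a random sign $\hat U_n^t$ with mean $\sum_\phi w^t(\phi)\phi_n^t(\bY_n^t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Remarks}

\noindent{\bf Convicted workers are still decoded:} Conviction removes a worker from the jury only. Its bits remain inputs to every decoder. Conversely, an attacker may stay on the jury forever, provided that it behaves like an honest worker on the statistics that matter.

\medskip\noindent{\bf Changing attacks:} Decoders may depend on $t$. Competing with all sequences that switch at most $s$ times within a class multiplies $\Lambda$ by $O(s+1)$.

\medskip\noindent{\bf Computation:} A round takes time $N|\Phi|M^{O(r)}$, which is exponential in $M$ for $\Phi_{\sf vote}$ and larger still for $\Phi_{\sf all}$. Section~\ref{sec:poly} gives a polynomial-time variant.

\section{Convergence Analysis}

We first determine the regret, and then convert it into convergence rates. All proofs are in the appendices. We have not optimized the constants.

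\subsection{Assumptions}

Assumption~\ref{ass:bb} is in force except in Theorem~\ref{thm:eaves}. The convergence results also use the following conditions of \citet{bernstein18}.

\begin{assumption}[Lower bound and smoothness]\label{ass:smooth}
The gap $\Delta=f(\bx^1)-\inf f$ is finite, and there is a non-negative vector $\bL$ such that
$f(\bx+\mathbf v)\le f(\bx)+\langle\nabla f(\bx),\mathbf v\rangle+\frac12\sum_nL_nv_n^2$ for all $\bx,\mathbf v$.
\end{assumption}

\subsection{Upper Bounds on the Decoding Regret}

\begin{theorem}[Universal harnessing]\label{thm:main}
Let $L<M/2$ and $1\le r\le H-1$. For every finite class $\Phi$ and every black-box attack, signSGD-JD satisfies
\begin{equation}\label{eq:main}
\Reg\le723\,r^2\sqrt{\kappa NT\Lambda}+(4r+2)\,\E\sum_{t,n}|q_t(\mu_n^t)|.
\end{equation}
The last term can be dropped if every $\phi_n^t$ has degree less than $r$ as a multilinear polynomial.
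\end{theorem}

With \eqref{eq:cheb}, the last term is at most $\varepsilon_r\,\E\sum_{t,n}(\mu_n^t)^2$, where $\varepsilon_r=(4r+2)2^{2-r}$. For $H\ge3$ and $r=H-1$ it is at most $32H2^{-H}NT$. If $H$ exceeds $\log_2(NT)+2$, a jury of logarithmic size gives regret $\tilde O(\sqrt{\kappa NT\ln(2|\Phi|)})$. For $\kappa=1$ this is the usual rate for prediction with expert advice when every outcome is revealed. The bound does not deteriorate as $M-2L$ falls to $1$.

For a constant cross-over probability, no term linear in $T$ remains.

\begin{corollary}[Unknown constant channel]\label{cor:bsc}
Let $H\ge2$, and suppose that $\mu_n^t=(1-2p)U_n^t$ for arbitrary signs $U_n^t$ and an unknown $p<1/2$. With $r=1$ and the polynomials $q_t$ of Appendix~\ref{app:bsc},
\[
\frac1{NT}\sum_{t,n}\mathbb P[\hat U_n^t\ne U_n^t]\le
\E\min_{\phi\in\Phi}\frac1{NT}\sum_{t,n}\frac{1-U_n^t\phi_n^t(\bY_n^t)}2
+\frac{C}{1-2p}\Big(\sqrt{\frac{\kappa\Lambda}{NT}}+\frac1T\Big),
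\]
where $C$ is an absolute constant.
\end{corollary}

Take $\Phi=\Phi_{\sf all}$ and let $T\to\infty$. Under independent flips, the error rate is at most that of the weighted vote with the exact log-likelihood ratios. Under any black-box attack, it is at most that of the majority vote of the honest workers. No server beats the latter when the true signs are independent and uniform and the attackers send fair coins. Fair coins are therefore a worst attack.

\subsection{Lower Bounds on the Decoding Regret}

These bounds concern the decoding problem, in which the means are chosen together with the attack. They hold even for a server that knows $\cH$ and sees all $T$ rounds before it answers.

\begin{theorem}[Both terms are necessary]\label{thm:lower}
Let $1\le L<M/2$, and let $h$ be the even number in $\{H,H+1\}$. For every integer $d\ge1$ with $NT\ge6d\sqrt h$, there is a class with $|\Phi|=2^d$ against which every server has
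\[
\Reg\ge\max\Big\{\frac{\sqrt{dNT}}{5h^{3/4}},\ \frac{2^{-h}NT}{\sqrt{2h}}\Big\}
\]
for some means and some black-box attack with $\kappa=1$.
\end{theorem}

In this range, and for $\kappa=1$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the minimax regret over classes of a given size. It equals
\[
\sqrt{NT\ln|\Phi|}+NT\,2^{-(M-L)}
\]
up to factors polynomial in $M$ and $\ln(NT)$.

Both restrictions on the attackers are needed. If $L\ge M/2$, then $H$ attackers can imitate honest workers with means $-\mu_n^t$, and a server that does not know $\cH$ cannot tell the two groups apart. The next theorem concerns the secrecy of the current honest bits.

\begin{theorem}[One eavesdropper prevents harnessing]\label{thm:eaves}
Let $1\le L<M/2$, and allow one attacker to read the honest bits before it sends its own. There is a class of two decoders against which every server has worst-case regret at least $c_0NT/\sqrt H$, where $c_0>0$ is an absolute constant.
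\end{theorem}

\subsection{Convergence under Attacks}

Let $\varepsilon$ be such that $(4r+2)|q(\mu_n^t)|\le\varepsilon(\mu_n^t)^2$ always holds. With \eqref{eq:cheb} we can take $\varepsilon=\varepsilon_r$, which is below $1$ for $r\ge7$. For smaller $r\ge2$, the monomial gives $\varepsilon=(4r+2)\gamma^{r-1}$ whenever $|\mu_n^t|\le\gamma$. Enlarging the dither makes $\gamma$ as small as desired.

\begin{theorem}[Attack-adaptive convergence rate]\label{thm:conv}
Use dithered signs and $\delta=\sqrt{2\Delta/(T\|\bL\|_1)}$. Under Assumption~\ref{ass:smooth} and any black-box attack,
\begin{equation}\label{eq:conv}
\E\Big[\max_{\phi\in\Phi}\frac1T\sum_{t,n}\Big(g_n^t\phi_n^t(\bY_n^t)-\varepsilon|g_n^t\mu_n^t|\Big)\Big]
\le\frac{\sqrt{2\Delta\|\bL\|_1}+723\,Gr^2\sqrt{\kappa N\Lambda}}{\sqrt T}.
\end{equation}
\end{theorem}

To interpret the left side, let $V_m(u)=\E_u\,\sign(y_1+\dots+y_m)$ for $u\in[0,1]$. This is one minus twice the error probability of a majority vote of $m$ honest workers. It satisfies $V_m(u)\ge u$ and has order $\min\{1,\sqrt m\,u\}$.

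\begin{corollary}[Effective number of workers]\label{cor:conv}
In Theorem~\ref{thm:conv}, the right side of \eqref{eq:conv} is an upper bound on
\begin{equation}\label{eq:eff}
\frac{1-\varepsilon}T\sum_{t,n}\E\big[|g_n^t|\,V_m(|\mu_n^t|)\big]
\end{equation}
in each of the following cases:
\begin{enumerate}
\item $m=M-L$ under every black-box attack, for $\Phi_{\sf vote}$ or $\Phi_{\sf all}$;
\item $m=M$ if the attackers invert their honestly computed bits, for $\Phi_{\sf vote}$ or $\Phi_{\sf all}$;
\item $m=M$ if in each coordinate they pass their honestly computed bits through a fixed unknown bijection of $\{\pm1\}^L$, for $\Phi_{\sf all}$.
\end{enumerate}
The same holds for plain signs with $\mathcal N(0,\sigma^2)$ noise in each coordinate, provided $|g_n^t|\le\gamma\sigma$ with $\gamma\le1$. In that case $G=\sigma\sqrt{\pi/2}$, and $\varepsilon$ in \eqref{eq:eff} is replaced by $\varepsilon+\gamma$.
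\end{corollary}

For attack-free signSGD-MV with $m$ workers, the standard analysis bounds \eqref{eq:eff}, with $\varepsilon=0$, by $\sqrt{2\Delta\|\bL\|_1/T}$. Our overhead has the same order in $T$. Hence, for dithered signs with $\varepsilon<1$, the average of $\E\|\bg^t\|_2^2$ is $\tilde O(T^{-1/2})$ at any batch size, even with $\kappa=N$. The overhead is negligible when $G^2r^4\kappa N\Lambda\ll\Delta\|\bL\|_1$. For example, if $\Delta$ and $\|\bL\|_1$ are proportional to $N$ and $G$ is constant, its relative size is $O(r^2\sqrt{\kappa\Lambda/N})$.

\subsection{Harnessing in Polynomial Time}\label{sec:poly}

In \emph{soft} signSGD-JD we take $r=2$ and $\Phi=\{y\mapsto\pm y_m:m\in[M]\}$. The mixtures $\phi_w$ are then the linear forms whose coefficients have $\ell_1$ norm at most one. The server uses the cost
\[
c_t(w)=\frac\delta{2G}\sum_nL_n\,\phi_w(\bY_n^t)^2
\]
and broadcasts the real number $\phi_{w^t}(\bY_n^t)$ in place of $\hat U_n^t$. The uplink still carries one bit per coordinate. Each update needs polynomially many linear statistics and one convex program in $2M$ variables, and $\Lambda=O(\ln(MNT))$.

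\begin{theorem}[Soft decoding]\label{thm:poly}
Let $H\ge3$, use dithered signs, and set $\delta=\sqrt{2M\Delta/(T\|\bL\|_1)}$. Suppose that Assumption~\ref{ass:smooth} holds and $\zeta:=\delta\|\bL\|_\infty/(2G)<1$. Then soft signSGD-JD satisfies
\[
\frac{1-\zeta}{GT}\sum_{t=1}^T\E\|\bg^t\|_2^2\le\frac{\sqrt{2\Delta\|\bL\|_1}+CG\sqrt{\kappa MN\Lambda}}{\sqrt{M_{\sf eff}\,T}},
\]
where $C$ is an absolute constant. Here $M_{\sf eff}=M-L$ under every black-box attack. If each attacker $\ell$ flips its honestly computed bits independently with an unknown probability $\rho_\ell$, the bound holds with $M_{\sf eff}=M-L+\sum_\ell(1-2\rho_\ell)^2$.
\end{theorem}

The same algorithm, with the same step size, attains all these bounds. Since $\zeta=O(T^{-1/2})$, the first term is the usual bound for averaging $M_{\sf eff}$ honest workers.

\section{Conclusion}

An honest majority can stand in for labels in gradient sign decoding. It allows the server to compete with attack-aware decoders under every black-box attack, at a long-run price of $2^{-(M-L)}$ per bit up to polynomial factors. The results require a fixed set of attackers and a common mean for the honest bits, so they do not cover heterogeneous data. They are theoretical, and we report no experiments. It remains open whether the guarantees for $\Phi_{\sf vote}$ can be attained in polynomial time with a one-bit downlink.

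\section*{Impact Statements}

This work concerns the defense of distributed learning systems. Theorem~\ref{thm:eaves} suggests that a system which exploits adversarial messages should keep each honest message private until the round is closed.

\appendix

\section{Properties of the Grades}

\begin{lemma}\label{lem:grade}
Let $\phi:\{\pm1\}^M\to[-1,1]$ and $|J|=r$.
\begin{enumerate}
\item The operator $R_J$ is linear, $(R_J\phi)^\pi=R_{\pi^{-1}J}(\phi^\pi)$, and $|R_J\phi|\le K=12\sqrt r$.
\item If the bits $\bY_J$ are independent with mean $\mu$ and are independent of the other bits, then $|\E R_J\phi(\bY)-\mu\E\phi(\bY)|\le|q(\mu)|$. The difference is zero if $\phi$ has degree less than $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction is linear in $\phi$ and does not use the names or the order of the workers. This gives the first two claims of part 1.

Fix the bits outside $J$, and put $z=(1+\mu)/2$. We have $|c|\le1$ and $|d_j|\le3$. By the definition of $d_j$,
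\begin{equation}\label{eq:bern}
\mu\E_\mu\phi-c\,q(\mu)=\sum_{j=0}^{r+1}\binom{r+1}jd_j\,z^j(1-z)^{r+1-j}.
\end{equation}
The coefficient of $\mu^{r+1}$ in $\mu\E_\mu\phi$ is $c$, and $q$ is monic. Hence \eqref{eq:bern} has degree at most $r$, which means
\begin{equation}\label{eq:alt}
\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jd_j=0.
\end{equation}
Let $e_k=\sum_{j\le k}(-1)^{k-j}\binom{r+1}jd_j$. Then $e_k+e_{k-1}=\binom{r+1}kd_k$, with $e_{-1}=0$ and, by \eqref{eq:alt}, $e_{r+1}=0$. Multiplying
\[
\E_\mu R_J\phi=\sum_{k=0}^re_kz^k(1-z)^{r-k}
\]
by $z+(1-z)=1$ shows that it equals \eqref{eq:bern}. Averaging over the other bits proves part 2, since $c=0$ when the degree is less than $r$.

It remains to bound $|e_k|/\binom rk$. For $k\le r/2$, Pascal's rule gives
\[
\frac{|e_k|}{\binom rk}\le6\sum_{i=0}^k\frac{\binom r{k-i}}{\binom rk}\le\frac{6\cdot2^r}{\binom r{\lfloor r/2\rfloor}}\le12\sqrt r,
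\]
because each ratio in the sum is non-decreasing in $k$. For $k>r/2$, use \eqref{eq:alt} to write $e_k$ as a sum over $j>k$. The same estimate then applies with $r-k$ in place of $k$.
\end{proof}

\begin{lemma}\label{lem:cheb}
The polynomial \eqref{eq:cheb} is admissible for $r\ge2$.
\end{lemma}

\begin{proof}
Let $d=r-1$, so that $2^{1-d}\mathsf T_d$ is monic. Put $\mu=\cos\alpha$ and $z=\cos^2(\alpha/2)=(1+\mu)/2$. The real part of $(\cos\frac\alpha2+\mathrm i\sin\frac\alpha2)^{2d}$ is
\[
\mathsf T_d(\mu)=\sum_{j=0}^d(-1)^j\binom{2d}{2j}(1-z)^jz^{d-j}.
\]
Thus $2^{1-d}\mathsf T_d=\E_\mu Q'$, where $Q'$ takes the value $2^{1-d}(-1)^jb(j,d-j)$ on strings of $d$ bits with $j$ entries $-1$, and
\[
b(i,j)=\binom{2i+2j}{2i}\Big/\binom{i+j}i=\frac{(2i+2j-1)!!}{(2i-1)!!\,(2j-1)!!}.
\]
The function $b$ is symmetric and $b(0,0)=1$. For $j>i\ge0$ and for $i\ge1$, respectively,
\[
\frac{b(i,j)}{b(i,j-1)}=\frac{2i+2j-1}{2j-1}\le2,\qquad
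\frac{b(i,i)}{b(i-1,i-1)}=\frac{(4i-1)(4i-3)}{(2i-1)^2}\le4.
\]
By induction $b(i,j)\le2^{i+j}$, so $|Q'|\le2$. Let $Q$ be $Q'$ times the product of two further bits.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove a slightly stronger statement. Let each cost $c_t$ be a differentiable convex function with values in $[0,N]$, determined by the messages up to round $t$. Put $\bar S^t=S^t-c_t$. We show that the right side of \eqref{eq:main} bounds
\begin{equation}\label{eq:regcost}
\E\Big[\max_w\sum_t\bar S^t(w)-\sum_t\bar S^t(w^t)\Big].
\end{equation}
For $c_t=0$ this quantity equals $\Reg$.

\subsection{The bias of any jury is a sum of tests}

A decoder may read every honest worker, so no honest bit is available as an independent reference. The next lemma removes this obstacle. It needs only one honest witness per adversarial juror, and the witnesses need not be distinct or lie outside the jury.

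\begin{lemma}[Transfer]\label{lem:transfer}
Let $|J|=r\le H-1$, let $a_1,\dots,a_\ell$ be the adversarial members of $J$, and let $k_1,\dots,k_\ell\in\cH$. There are tests $D_i,D_i'$ for $(a_i,k_i)$, whose sets and permutations in \eqref{eq:test} depend only on $J$, $\cH$ and the $k_i$, with the following property. For every $\phi:\{\pm1\}^M\to[-1,1]$, every $\mu\in[-1,1]$ and all values of the adversarial bits, the function
\begin{equation}\label{eq:Z}
Z\phi=R_J\phi-\mu\phi-\sum_{i=1}^\ell(D_i\phi-D_i'\phi)
\end{equation}
satisfies $|\E Z\phi|\le(2r+1)|q(\mu)|$, where the honest bits are independent with mean $\mu$. If $\phi$ has degree less than $r$, then $\E Z\phi=0$.
\end{lemma}

\begin{proof}
There are $H-r+\ell\ge\ell$ honest workers outside $J$. Choose distinct ones $s_1,\dots,s_\ell$. Put
\[
\tau_i=(a_i\ s_i),\qquad\pi_i=\tau_1\cdots\tau_i,\qquad\sigma_i=(s_i\ k_i),
\]
where $\pi_0$ is the identity, and so is $\sigma_i$ if $s_i=k_i$. The permutation $\sigma_i$ moves only honest workers, so $\E h^{\sigma_i}=\E h$ for every function $h$. Since $\tau_i=\sigma_i(a_i\ k_i)\sigma_i$,
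\begin{equation}\label{eq:swap}
\E[h-h^{\tau_i}]=\E\big[h^{\sigma_i}-(h^{\sigma_i})^{(a_i\,k_i)}\big].
\end{equation}
Suppose that $h=R_B(\phi^{\pi_{i-1}})$ for some $B$. Then $h^{\sigma_i}=R_{\sigma_iB}(\phi^{\pi_{i-1}\sigma_i})$, and $\pi_{i-1}\sigma_i$ is a product of at most $r$ transpositions. The right side of \eqref{eq:swap} is therefore $\E D\phi$ for a test $D$ for $(a_i,k_i)$. We use this observation twice.

First we move the jury into $\cH$. Apply the observation to $h=(R_J\phi)^{\pi_{i-1}}$, which has the required form by Lemma~\ref{lem:grade}, and call the test $D_i$. Telescoping gives
\[
\E R_J\phi-\sum_i\E D_i\phi=\E(R_J\phi)^{\pi_\ell}=\E R_{\pi_\ell^{-1}J}(\phi^{\pi_\ell}).
\]
The set $\pi_\ell^{-1}J$ is honest. By Lemma~\ref{lem:grade},
\begin{equation}\label{eq:chain1}
\Big|\E R_J\phi-\sum_i\E D_i\phi-\mu\E\phi^{\pi_\ell}\Big|\le|q(\mu)|.
\end{equation}

This has also permuted the inputs of the decoder, and we now undo that. Choose $B_i\subseteq\cH\setminus\{s_i\}$ of size $r$, which is possible because $r\le H-1$. Apply the observation to $h=R_{B_i}(\phi^{\pi_{i-1}})$, and call the test $D_i'$. Since $\tau_i$ fixes $B_i$, we have $h^{\tau_i}=R_{B_i}(\phi^{\pi_i})$. Both $h$ and $h^{\tau_i}$ are grades of an honest jury, so
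\begin{equation}\label{eq:chain2}
\big|\E D_i'\phi-\mu\E\phi^{\pi_{i-1}}+\mu\E\phi^{\pi_i}\big|\le2|q(\mu)|.
\end{equation}
The expressions inside the absolute values in \eqref{eq:chain1} and in \eqref{eq:chain2}, for $i=1,\dots,\ell$, add up to $\E Z\phi$. This proves the bound. Permutations preserve degree, so all these expressions vanish when $\phi$ has degree less than $r$.
\end{proof}

\subsection{A good event}

For every start time $t_0$ and every set $J$, run the recursion \eqref{eq:update} on the realized messages, whether or not the algorithm does so. In each of these sequences, $w^{u-1}$ is $\cF_u$-measurable.

Fix $J$ and $I=\{t_0,\dots,t\}$. Suppose that the variables $e^u(\phi)$ are $\cF_{u+1}$-measurable and satisfy $\E[e^{\lambda e^u(\phi)}\mid\cF_u]\le e^{\lambda^2\kappa N/2}$ for each $\phi\in\Phi$. Extend them linearly to mixtures. We claim that each of
\begin{equation}\label{eq:conc}
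\sum_{u\in I}e^u(\phi)\le\theta(I)\quad(\phi\text{ fixed}),\qquad
\sum_{u\in I}e^u(w^u)\le\theta(I)+\frac{\KL_I}\lambda
\end{equation}
fails with probability at most $e^{-\Lambda}$. The first is the Chernoff bound. In the second, $w^u$ depends on the noise of round $u$. The Gibbs variational inequality gives
\[
\exp\big(\lambda e^u(w^u)-\KL(w^u\|w^{u-1})\big)\le\sum_\phi w^{u-1}(\phi)\exp\big(\lambda e^u(\phi)\big).
\]
The right side has conditional mean at most $e^{\lambda^2\kappa N/2}$. Multiplying over $u\in I$ and using Markov's inequality proves the claim.

By \eqref{eq:kappa}, the claim applies to the following variables and to their negatives.
\begin{itemize}
\item The variables $D^u(\phi)/(2K)$, for each test $D$ for a pair of honest workers. These are centered. There are at most $M^2\cdot M^r\cdot M^{2r}$ such tests.
\item The variables $(Z^u(\phi)-\E[Z^u(\phi)\mid\cF_u])/(6rK)$, for each of the at most $M^r$ choices of witnesses in Lemma~\ref{lem:transfer}. Here $Z^u$ uses $\mu=\mu_n^u$ in coordinate $n$, and $|Z\phi|\le K+1+4rK\le6rK$.
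\end{itemize}
There are at most $T^2$ intervals and $M^r$ juries, so we have used at most $8T^2M^{4r+2}|\Phi|$ inequalities. The event $\mathcal E$ that all of them hold has probability at least $1-1/(NT)$.

\subsection{The regret of one jury}

Work on $\mathcal E$. No honest worker accuses another, so an honest juror has at most $L<M/2$ accusers and is never convicted. Let $X$ be the number of attackers that precede the $r$th honest worker in the random order. Only these attackers can ever serve, so there are at most $X+1$ juries. Also $\E X=rL/(H+1)<r$.

Consider a jury $J$ and the interval $I$ of rounds in which its weights were used for the broadcast, and assume that $I$ is not empty. In the last round of $I$, every juror had at most $M/2<H$ accusers. Each adversarial juror $a_i$ therefore has an honest worker $k_i$ for which \eqref{eq:accuse} holds on $I$. Use these workers as witnesses in Lemma~\ref{lem:transfer}, so that
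\[
R_J^u-S^u=Z^u+\sum_i\big(D_i^u-D_i'^{\,u}\big).
\]
Put $b_I=(2r+1)\sum_{u\in I}\sum_n|q_u(\mu_n^u)|$, or $b_I=0$ in the low-degree case. Bound the at most $2r$ tests by \eqref{eq:accuse}, the centered part of $Z^u$ by \eqref{eq:conc}, and its conditional mean by Lemma~\ref{lem:transfer}. For every $w$, this gives
\begin{align}
\Big|\sum_{u\in I}(R_J^u-S^u)(w)\Big|&\le10rK\theta(I)+b_I,\label{eq:fixed}\\
\Big|\sum_{u\in I}(R_J^u-S^u)(w^u)\Big|&\le10rK\Big(\theta(I)+\frac{\KL_I}\lambda\Big)+b_I.\label{eq:played}
\end{align}

Let $\Psi^u=R_J^u-c_u$, which is concave. First-order optimality in \eqref{eq:update} gives the three-point inequality \citep{chen93}
\[
\eta\big(\Psi^u(w)-\Psi^u(w^u)\big)\le\KL(w\|w^{u-1})-\KL(w\|w^u)-\KL(w^u\|w^{u-1}).
\]
The weights start from the uniform vector, so
\begin{equation}\label{eq:hedge}
\sum_{u\in I}\big(\Psi^u(w)-\Psi^u(w^u)\big)\le\frac{\ln|\Phi|-\KL_I}\eta .
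\end{equation}
Add \eqref{eq:fixed}, \eqref{eq:played} and \eqref{eq:hedge}. Since $1/\eta=10rK/\lambda$, the terms containing $\KL_I$ cancel, and $\ln|\Phi|/\eta\le10rK\theta(I)$. Hence
\begin{equation}\label{eq:term}
\sum_{u\in I}\big(\bar S^u(w)-\bar S^u(w^u)\big)\le30rK\theta(I)+2b_I .
\end{equation}

\subsection{Summing over juries}

On $\mathcal E$, the intervals $I$ partition $[T]$. Because $\E[X+1]\le2r$, the first terms in \eqref{eq:term} contribute at most
\[
30rK\Big(\frac{2r\Lambda}\lambda+\frac{\lambda\kappa NT}2\Big)=720\,r^2\sqrt{\kappa NT\Lambda}
\]
to \eqref{eq:regcost}. The terms $2b_I$ contribute at most the last term of \eqref{eq:main}. Outside $\mathcal E$, the quantity in brackets in \eqref{eq:regcost} is at most $3NT$, which adds at most $3$. This proves the theorem.\qed

\section{Proof of Corollary \ref{cor:bsc}}\label{app:bsc}

Put $a=1-2p$. For $v\in[0,1]$, the polynomial $\mu^2-v$ is admissible for $r=1$, with $Q=y_0y_1-v$. It is therefore enough to estimate $a^2$.

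In round $t\ge2$, let $\Gamma_{jk}$ be the average of $Y^u_{j,n}Y^u_{k,n}$ over all $n$ and all $u<t$. Let $\beta_j$ be the corresponding average of $\mu_n^uY^u_{j,n}$. Put $\epsilon_t=\sqrt{8\kappa\Lambda/(N(t-1))}$. For honest $k$ and any $j\ne k$, the variables $(Y^u_{k,n}-\mu_n^u)Y^u_{j,n}$ and $(Y^u_{k,n}-\mu_n^u)\mu_n^u$ are conditionally centered and bounded by $2$. By \eqref{eq:kappa}, except with probability $2M^2Te^{-\Lambda}\le1/(NT)$,
\begin{equation}\label{eq:gram}
|\Gamma_{jk}-\beta_j|\le\epsilon_t,\qquad|\beta_k-a^2|\le\epsilon_t\qquad(k\in\cH,\ j\ne k,\ t\ge2).
\end{equation}
Call $j$ and $k$ \emph{close} if $|\Gamma_{jl}-\Gamma_{kl}|\le2\epsilon_t$ for all $l\notin\{j,k\}$. Call $j$ \emph{plausible} if it is close to more than $M/2$ workers, itself included. The server picks two distinct plausible workers $j,j'$, clips $\Gamma_{jj'}$ to a number $v_t\in[0,1]$, and uses $q_t=\mu^2-v_t$. If $t=1$ or no such pair exists, it sets $v_t=0$.

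Assume \eqref{eq:gram}. All honest workers are plausible. A plausible attacker $j$ is close to some honest $k$. Taking another honest worker $l$, we get
\[
|\beta_j-a^2|\le|\beta_j-\Gamma_{jl}|+|\Gamma_{jl}-\Gamma_{kl}|+|\Gamma_{kl}-a^2|\le5\epsilon_t .
\]
If one of $j,j'$ is honest, it follows that $|\Gamma_{jj'}-a^2|\le6\epsilon_t$. If neither is, replacing $j$ by an honest worker close to it gives the bound $8\epsilon_t$. Therefore
\[
\E\sum_{t,n}|q_t(\mu_n^t)|\le N+1+8N\sum_{t\ge2}\epsilon_t=O\big(N+\sqrt{\kappa NT\Lambda}\big).
\]
Apply Theorem~\ref{thm:main} and divide by $2aNT$.\qed

\section{Proof of Theorem \ref{thm:lower}}

Call a pair $(t,n)$ an item. If $H$ is odd, let one attacker behave honestly. The other attackers always send $+1$. Each item then has $h$ informative bits. Split the items into $d$ blocks, each of size at least $\lfloor NT/d\rfloor$. A decoder in $\Phi$ takes the majority of the $h$ bits and breaks ties by a sign that depends only on the block. Thus $|\Phi|=2^d$.

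Let $\phi_0$ be the majority rule with value $0$ at ties. If $\mu$ has a symmetric prior, its posterior mean has the sign of the sum of the $h$ bits and vanishes at ties. In that case $\phi_0$ maximizes the expected score. We use the bound $\binom h{h/2}2^{-h}\ge1/\sqrt{2h}$.

\medskip\noindent{\bf The first term.} Draw $\mu=U/\sqrt h$ independently for each item, where $U$ is a uniform sign. No server has a larger expected score than $\phi_0$. A tie has probability
\[
\omega=\binom h{h/2}2^{-h}(1-1/h)^{h/2}\ge\frac1{3\sqrt h}.
\]
Let $X_i$ be the sum of $U$ over the tied items of block $i$. The best decoder in $\Phi$ exceeds $\phi_0$ by $h^{-1/2}\sum_i|X_i|$. The variance $v$ of $X_i$ is at least $\omega NT/(2d)\ge NT/(6d\sqrt h)\ge1$, and $\E X_i^4\le v+3v^2\le4v^2$. By H\"older's inequality, $\E|X_i|\ge v^{3/2}(\E X_i^4)^{-1/2}\ge\sqrt v/2$. Summing over blocks gives $\Reg\ge\sqrt{dNT}/(5h^{3/4})$.

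\medskip\noindent{\bf The second term.} Let $\nu_+$ be the law of $\cos(2\pi i/(h+1))$ for $i$ uniform on $\{0,\dots,h\}$, and let $\nu_-$ be its reflection. Under $\nu_\pm$, the polynomial $\mathsf T_k$ has mean $0$ for $1\le k\le h$ and mean $\pm1$ for $k=h+1$. The first $h$ moments agree, so the $h$ bits of an item have the same law under both priors.

Choose one of the two priors by a fair coin, and draw all means independently from it. The bits of the other items are independent of the mean and the bits of a given item. The marginal prior is symmetric. Hence, on average over the coin, no server has a larger expected score than $\phi_0$.

Breaking ties to $+1$ changes the expected score of an item by the mean of
\[
P(\mu)=\binom h{h/2}2^{-h}\,\mu(1-\mu^2)^{h/2}.
\]
This polynomial is odd and has degree $h+1$. In its Chebyshev expansion only $\mathsf T_{h+1}$ contributes to the mean, and the leading coefficient of $\mathsf T_{h+1}$ is $2^h$. Under either prior,
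\[
|\E P(\mu)|=\binom h{h/2}4^{-h}\ge\frac{2^{-h}}{\sqrt{2h}}.
\]
One of the two constant tie rules gains this much per item over $\phi_0$. The regret averaged over the coin, and hence the regret under one of the priors, is at least $2^{-h}NT/\sqrt{2h}$.\qed

\section{Proof of Theorem \ref{thm:eaves}}

Put $a=1/\sqrt H$, and draw $\mu=aU$ independently for each item, where $U$ is a uniform sign. The posterior mean of $U$ given the honest bits is
\[
W=\tanh\Big(\operatorname{artanh}(a)\sum_{m\in\cH}Y_m\Big).
\]
One attacker sends a bit $A$, and the others send $+1$. In the first attack, $A=U$. In the second, the attacker reads the honest bits and draws $A$ with mean $W$, using fresh randomness. The messages have the same law in both attacks.

Let $\Phi$ consist of the rule that outputs $A$ and the honest majority vote. The first has expected score $a$ per item in the first attack. The second has expected score $a\E|W|$ in the second attack. The posterior mean of $U$ given all messages is $A$ in the first attack and $W$ in the second. The server's two expected scores on an item therefore add up to
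\[
a\E[(A+W)\hat U]\le a\E|A+W|=a\E[1+AW]=a(1+\E W^2).
\]
The two regrets add up to at least $aNT\,\E[|W|-W^2]$. This expectation is positive for every $H\ge2$. As $H\to\infty$, the argument of $\tanh$ converges in law to $U$ plus an independent standard normal variable, so the expectation has a positive limit. Its infimum over $H$ is thus positive.\qed

\section{Proofs of Theorem \ref{thm:conv} and Corollary \ref{cor:conv}}

Smoothness gives $f(\bx^{t+1})-f(\bx^t)\le-\delta\sum_ng_n^t\hat U_n^t+\delta^2\|\bL\|_1/2$. Summing over $t$,
\[
\sum_{t,n}g_n^t\hat U_n^t\le\frac\Delta\delta+\frac{\delta T\|\bL\|_1}2=\sqrt{2\Delta\|\bL\|_1T}.
\]
For either encoder in \eqref{eq:enc}, the definition of the regret now yields
\begin{equation}\label{eq:link}
\E\max_{\phi\in\Phi}\sum_{t,n}g_n^t\phi_n^t(\bY_n^t)\le\sqrt{2\Delta\|\bL\|_1T}+G\,\Reg+2\,\E\sum_{t,n}|g_n^t-G\mu_n^t|.
\end{equation}
For dithered signs the last sum is zero, and $G(\mu_n^t)^2=|g_n^t\mu_n^t|$. Theorem~\ref{thm:main} then gives \eqref{eq:conv}.

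In each case of the corollary, some fixed mixture of decoders in $\Phi$ computes the majority of $m$ honestly computed bits. It ignores the attackers, flips their bits back, or applies the inverse bijection. Given $\bx^t$, its output in coordinate $n$ has mean $\sign(g_n^t)V_m(|\mu_n^t|)$. Majority voting is the optimal test between the means $u$ and $-u$, so $V_m(u)\ge V_1(u)=u$. Hence $|g_n^t\mu_n^t|\le|g_n^t|V_m(|\mu_n^t|)$, and the left side of \eqref{eq:conv} is at least \eqref{eq:eff}.

For plain signs with Gaussian noise, drop the indices and put $z=|g|/\sigma\le\gamma$. Then $\mu$ has the sign of $g$, and
\[
G|\mu|=\sigma\int_0^ze^{-s^2/2}\,ds\in\big[\,|g|(1-z^2/6),\ |g|\,\big].
\]
It follows that $G\mu^2\le|g\mu|$ and $|\mu|\ge z/2$. Thus $2|g-G\mu|\le|g|z^2/3\le\gamma|g\mu|$. Substituting in \eqref{eq:link} gives \eqref{eq:conv} with $\varepsilon+\gamma$ in place of $\varepsilon$, and the preceding paragraph applies.\qed

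\section{Proof of Theorem \ref{thm:poly}}

All decoders have degree $1<r$, and $0\le c_t\le\zeta N\le N$. By Appendix~\ref{app:main}, the quantity \eqref{eq:regcost} is at most $C\sqrt{\kappa NT\Lambda}$. Smoothness and $\bg^t=G\boldsymbol\mu^t$ give $f(\bx^{t+1})-f(\bx^t)\le-\delta G\,\bar S^t(w^t)$. Hence, for every fixed $w$,
\begin{equation}\label{eq:soft}
\E\sum_t\bar S^t(w)\le\frac\Delta{\delta G}+C\sqrt{\kappa NT\Lambda}.
\end{equation}
Set $\alpha_m=1$ for honest workers. For attackers, set $\alpha_\ell=0$ under a general attack and $\alpha_\ell=1-2\rho_\ell$ under independent flips. In both cases $\|\alpha\|_2^2=M_{\sf eff}$. Given $\bx^t$, the bits $Y^t_{m,n}$ with $\alpha_m\ne0$ are independent with means $\alpha_m\mu_n^t$.

Since $\|\alpha\|_1\le\sqrt{MM_{\sf eff}}$, the linear form $\langle\alpha,y\rangle/\sqrt{MM_{\sf eff}}$ equals $\phi_w$ for some $w$. Given $\bx^t$, the variable $\phi_w(\bY_n^t)$ has variance at most $1/M$ and mean $s\mu_n^t$, where $s=\sqrt{M_{\sf eff}/M}\le1$. Therefore
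\[
\E[\bar S^t(w)\mid\bx^t]\ge s(1-\zeta)\frac{\|\bg^t\|_2^2}{G^2}-\frac{\delta\|\bL\|_1}{2GM}.
\]
Insert this in \eqref{eq:soft} and multiply by $G/T$ to obtain
\[
\frac{s(1-\zeta)}{GT}\sum_t\E\|\bg^t\|_2^2\le\frac\Delta{\delta T}+\frac{\delta\|\bL\|_1}{2M}+CG\sqrt{\frac{\kappa N\Lambda}T}.
\]
The first two terms on the right add up to $\sqrt{2\Delta\|\bL\|_1/(MT)}$. Dividing by $s$ proves the theorem.\qed

\end{document}
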